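# Sharp Degrees-of-Freedom Results for Non-Linear Deterministic Interference Channels

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper studies cyclically symmetric $K$-user interference channels defined by a fixed polynomial over a large prime field, with $K\ge3$. Jafarian and Vishwanath stated a lower bound of $K/2$ degrees of freedom (DoF) for three classes of such channels. We replace each statement by a sharp one. For the first class the bound is false in general. The correct guarantee is $K/s$, where $s$ is the number of homogeneous components of the polynomial, and it is attained when $s\mid K$ and $K\ge s^2$. The second class has exactly $K-1$ DoF when interference is present. The third class extends to all channels in which the interferers enter through one sum $\sum c_jg(X_j)$ with non-zero weights. These have $K/2$ DoF if and only if the output is not a function of a linear combination of this sum and $g(X_i)$.

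## I. INTRODUCTION

Interference alignment is best understood for linear channels. It yields $K/2$ DoF on time-varying Gaussian channels [2] and on almost all static ones [3], while fully connected channels with rational gains and $K\ge3$ have strictly fewer [4], [5]. Conditions for $K/2$ on static linear channels are given in [6]. Linear channels over finite fields are treated in [7], [8], and a class of three-user deterministic channels in [9].

The closest work to ours is [1], which introduced polynomial channels and stated that three classes of them achieve $K/2$ DoF. We know of no later improvement for these classes. In this paper, we prove the following for $K\ge3$.

- **Model I.** A channel with $s$ homogeneous components has at least $K/s$ DoF. Some have exactly $K/s$ whenever $s\mid K$ and $K\ge s^2$. The bound $K/2$ of [1, Thm. 2] fails for every $K\ge5$.
- **Model II.** When interference is present, the bound $K/2$ of [1, Thm. 3] improves to the exact value $K-1$. We also identify all polynomial channels with interference that reach $K-1$.
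- **Model III.** The single channel of [1, Thm. 4] is replaced by a necessary and sufficient condition for $K/2$, valid whenever the interference enters through one sum with non-zero weights. For a fixed polynomial in the desired symbol and the power sums of the interferers, the analogous condition decides whether the DoF grows linearly in $K$.

We also correct the upper bound [1, Thm. 1], and give a lower bound for any polynomial that passes a test on its partial derivatives.

Several ingredients are borrowed. Sending a root of the interference term and repeating a shifted symbol both appear in [1], and repetition also underlies [7]. Our upper bound refines the two-user genie argument of [10]. The converses for channels that reduce to linear ones adapt [4], [5]. Passing from algebraic dependence to entropy is familiar from matroid theory [11].

Section II gives the model and Section III the tools. The upper bound is in Section IV and the main results are in Section V. Section VI lists what remains open.

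## II. DETERMINISTIC CHANNEL MODEL

Fix $K\ge3$ and $h\in\mathbb Z[X_1,\dots,X_K]$. For a prime $q$, the inputs lie in $\mathbb Z_q$ and Receiver $i$ observes
$$Y_i=h_i(X):=h(X_i,X_{i+1},\dots,X_{i+K-1}),\tag{1}$$
with indices modulo $K$. Only large $q$ matter, so rational coefficients may also be allowed. The channel *has interference* if $h$ involves one of $X_2,\dots,X_K$.

The messages $W_i$ are independent and uniform. Rates are achievable if the error probability vanishes as the block length $n$ grows. Our upper bounds therefore cover zero-error codes too.

## III. PRELIMINARIES AND DEFINITIONS

Logarithms are to base 2, and $\overline{\mathbb Q}$ is the field of algebraic numbers.

**Definition 1** (Degrees of Freedom [1]). *With $C_\Sigma(q)$ the sum capacity of (1),*
$$\mathrm{DoF}=\limsup_{q\to\infty}\frac{C_\Sigma(q)}{\log q}.$$

We use two standard facts. A non-constant polynomial $f$ is injective on some subset of $\mathbb Z_q$ of size at least $q/\deg f$, called an *invertible set* [1]. Also, for independent inputs on blocks of $l$ slots, treating interference as noise achieves the rates $I(X_i^l;Y_i^l)/l$.

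**Definition 2** (State). *A state $\sigma$ over a field consists of a set $A$ of active users and a field element for each other user. We write $\varphi^\sigma$ for the polynomial obtained by substituting these elements into $\varphi$.*

Let $X_1,\dots,X_K$ be independent random variables on $\mathbb Z_q$. Declare User $j$ inactive, with value $X_j$, when its realized value has probability at least $1/\log q$. This defines a random state $B$.

**Lemma 1.** *Fix a constant $C\ge1$ and a finite set $\Phi$ of integer polynomials. Let $G$ be the event that every $\varphi\in\Phi$ with $\varphi(X)=0$ has $\varphi^B$ equal to the zero polynomial modulo $q$. Let $V,Z$ be functions of $X$, and let $e\ge0$ be a function on states. Suppose that on $G$, $V$ takes at most $Cq^{e(B)}$ values for each value of $(B,Z)$. Then*
$$H(V|Z)\le\big(\mathbb E\,e(B)+o(1)\big)\log q$$
*as $q\to\infty$, uniformly in the input distributions.*

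*Proof:* Each user has at most $\log q$ inactive values, so $H(B)\le K\log(1+\log q)$.

Fix a state. The values available to an active user have total mass at most 1, and each has mass below $1/\log q$. By the usual Schwartz–Zippel induction, a non-zero polynomial of degree $\delta$ in the active variables vanishes on a set of product mass at most $\delta/\log q$. Summing over states gives $P(G^c)\le2^K\sum_{\varphi\in\Phi}\deg\varphi/\log q$. Finally,
$$H(V|Z)\le H(B)+1+\log C+\mathbb E\,e(B)\log q+P(G^c)K\log q.\qquad∎$$

The next lemma turns a condition on differentials into a decoder with a bounded list. Here $u$ represents the data, $\xi$ the other variables of one slot, and $\psi$ what a receiver knows about that slot.

**Lemma 2.** *Let $u,\xi$ be tuples of indeterminates, $u_i$ an entry of $u$, and $\psi$ a tuple in $\mathbb Z[u,\xi]$. Suppose that $m_1,\dots,m_r\in\mathbb Q[u]$ and $v_0,\dots,v_r\in\mathbb Q[u,\xi]$ satisfy:*

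*(a) $v_0\,\mathrm du_i+\sum_{l=1}^rv_l\,\mathrm dm_l$ is a $\mathbb Q(u,\xi)$-linear combination of the differentials of the entries of $\psi$;*

*(b) $v_0$ is not a $\mathbb Q(u)$-linear combination of $v_1,\dots,v_r$.*

*Take separate copies $\xi_0,\dots,\xi_r$ of $\xi$ and put $\Psi=(\psi(u,\xi_t))_{t=0}^r$. Then there are a non-zero $\Delta\in\mathbb Z[u,\xi_0,\dots,\xi_r]$ and a constant $L$ such that, at points over $\mathbb Z_q$ with $\Delta\ne0$, each value of $\Psi$ allows at most $L$ values of $u_i$.*

*Proof:* Renumber so that $v_1,\dots,v_\rho$ is a basis of the span of $v_1,\dots,v_r$ over $\mathbb Q(u)$. The form in (a) becomes $v_0\,\mathrm du_i+\sum_{l=1}^\rho v_l\omega_l$, where the forms $\omega_l$ involve only $u$.

By (b), $v_0,\dots,v_\rho$ are linearly independent polynomials in $\xi$ over $\mathbb Q(u)$. Hence $\det(v_l(u,\xi_t))_{0\le t,l\le\rho}\ne0$. Solving the copies of (a) for $t=0,\dots,\rho$ puts $\mathrm du_i$ in the span of the differentials of $\Psi$.

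By the Jacobian criterion in characteristic zero, $u_i$ is algebraic over $\mathbb Q(\Psi)$. So there is an identity $\sum_{k=0}^L\Gamma_k(\Psi)u_i^k=0$, with integer polynomials $\Gamma_k$ and $\Delta:=\Gamma_L(\Psi)\ne0$. Reduce it modulo $q$. ∎

We also need the following known inequality.

**Lemma 3** ([5]; see also [12]). *For non-zero integers $\alpha,\beta$ there is a constant $\tau\ge0$, depending only on them, such that independent $U,U'$ on any finite abelian group satisfy*
$$H(\alpha U+\beta U')\le H(U+U')+\tau\big(2H(U+U')-H(U)-H(U')\big).$$

## IV. UPPER-BOUND

The bound $K/2$ in [1, Thm. 1] overlooks that transmitters can switch a link off by making its coefficient vanish (see Example 2). The following bound accounts for this.

In a state $\sigma$, call an ordered pair $(i,j)$ of distinct active users *clear* if $h_i^\sigma$ involves $X_i$ but not $X_j$. Otherwise call it *blocked*.

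**Theorem 1.** *Let $w_{ij}\ge0$, $i\ne j$, satisfy $\sum_{j\ne i}(w_{ij}+w_{ji})\le1$ for every $i$. Then*
$$\mathrm{DoF}\le\max_\sigma\Big(|A|-\sum_{(i,j)\text{ blocked}}w_{ij}\Big),\tag{2}$$
*where $\sigma$ ranges over states over $\overline{\mathbb Q}$. In particular:*

1) *A channel with interference has $\mathrm{DoF}\le K-1$.*
2) *If no pair $(i,i+1)$ is clear in any such state, then $\mathrm{DoF}\le K/2$.*

*Proof:* Fix a code and a pair $(i,j)$, and let $\delta=\deg h$. In each slot, let $Z$ be the inputs of the other users. Regard $h_i$ as a polynomial in its $X_j$ argument, with the actual $X_i$ and $Z$ substituted.

- If this polynomial is constant, put $V=(0,Y_i,X_j)$.
- Otherwise put $V=(1,Y_i,\rho)$, where $\rho\le\delta$ is the position of $X_j$ among the solutions of $h_i=Y_i$.

From $(V^n,Z^n)$ one decodes $W_i$, then recovers $X_i^n$, $X_j^n$ and $Y_j^n$, and decodes $W_j$. Fano's inequality gives
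$$n(R_i+R_j)\le\sum_{t=1}^nH(V(t)|Z(t))+o(n).\tag{3}$$

Given $(B,Z)$, the variable $V$ has at most $q^{|A\cap\{i,j\}|}$ values. Suppose $(i,j)$ is blocked in $B$. There are two cases.

- If $h_i^B$ does not involve $X_i$, then $V$ is a function of $X_j$ and has at most $q$ values.
- If $h_i^B$ involves $X_j$, let $\Phi$ be the coefficients of $h_i$ as a polynomial in $X_i,X_j$. On $G$, some monomial containing $X_j$ has a non-zero coefficient at $Z$. The first form of $V$ then occurs for at most $\delta$ values of $X_i$, so $V$ has at most $2\delta q$ values.

Thus Lemma 1 applies to (3) with $e=|A\cap\{i,j\}|-\mathbf 1\{(i,j)\text{ blocked}\}$. It also applies to $nR_i\le\sum_tH(X_i(t))+o(n)$ with $e=\mathbf 1\{i\in A\}$. Add these bounds with weights $w_{ij}$ and $1-\sum_j(w_{ij}+w_{ji})$, respectively. This bounds $C_\Sigma(q)/\log q$ by $o(1)$ plus the maximum in (2), taken over states over $\mathbb Z_q$.

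A choice of active set and blocked pairs is described by finitely many systems of integer polynomial equations and inequations. If these have no solution over $\overline{\mathbb Q}$, then by the Nullstellensatz they have none modulo large $q$. There are finitely many choices, so (2) follows.

For 1), put weight 1 on one pair $(i,j)$ such that $h_i$ involves $X_j$. For 2), take $w_{i,i+1}=1/2$, and note that at least $2|A|-K$ pairs $(i,i+1)$ lie in $A$. ∎

## V. ACHIEVABILITY: MAIN RESULTS

We take the three models of [1] in turn, with a scheme and a converse for each. The last subsection concerns arbitrary polynomials.

### A. Channel Model I

In this model,
$$h=aX_1^d+(\text{terms of total degree greater than }d),$$
with $a\ne0$ and $d\ge1$. Let $s$ be the number of distinct total degrees that occur in $h$.

**Theorem 2.**

1) *Every channel of Model I has $\mathrm{DoF}\ge K/s$.*
2) *For all $d\ge1$, $s\ge2$ and $K\ge s^2$ with $s\mid K$, some channel of Model I with these parameters has $\mathrm{DoF}=K/s$.*
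3) *For every $K$, some channel of Model I has $\mathrm{DoF}\le2$.*

*Proof:* Let $h_{i,1},\dots,h_{i,s}$ be the homogeneous components of $h_i$, of degrees $d=d_1<\dots<d_s$.

**Encoding:** User $i$ takes $x_i$ from an invertible set for $X^d$, and sends $2^tx_i$ in slot $t=0,\dots,s-1$.

**Decoding:** Receiver $i$ observes $\sum_m(2^{d_m})^th_{i,m}(x)$. For large $q$ this is an invertible Vandermonde system. It yields $h_{i,1}(x)=ax_i^d$, and hence $x_i$. This proves 1).

For 2), put $M=K/s\ge s$ and split the users into residue classes modulo $M$. Let $T$ be the sum of the inputs outside the class of $i$, and define
$$Y_i=\sum_{m=0}^{s-1}T^mX_{i+mM}^d.\tag{4}$$
This channel belongs to Model I and has $s$ homogeneous components. Within a class,
$$TY_{i+M}=Y_i-(1-T^s)X_i^d.\tag{5}$$

Fix a class and a member $i$. In each slot let $Z$ be the inputs outside the class. Let $V=Y_i$ if $T\ne0$, and let $V$ be all inputs of the class if $T=0$.

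From $(V^n,Z^n)$ one decodes $W_i$. Equation (5), together with $V$ in the slots where $T=0$, then gives $Y_{i+M}^n$ and hence $W_{i+M}$. Continuing, one decodes the whole class. So $n$ times the sum rate of the class is at most $\sum_tH(V(t)|Z(t))+o(n)$.

Apply Lemma 1 with $\Phi=\{T\}$. We may take:

- $e=0$ if the class has no active user;
- $e=1$ if it has one and so does another class, since then $T\ne0$ on $G$;
- $e=s$ otherwise.

In every state these numbers sum, over the classes, to at most $\max(M,s)=M$. Hence $\mathrm{DoF}\le K/s$.

For 3), use (4) with $d=M=1$, $s=K$ and $T=X_1+\dots+X_K$. Equation (5) still holds. Let $V=(T,Y_1)$ if $T\ne0$, and $V=X$ otherwise. As above, all messages can be decoded from $V^n$. On $G$, either $T\ne0$ or $B$ determines $X$. So Lemma 1 applies with $e=2$. ∎

Part 3) contradicts [1, Thm. 2] for every $K\ge5$. The decoder in [1] reduces the output modulo $p^{d+1}$ for an auxiliary prime $p$. That step is invalid, because the output has already been reduced modulo $q<2p^2$.

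Example 1: Let $h$ be a generic quadratic that is symmetric in $X_2,\dots,X_K$. There is a rational point $(\zeta,\dots,\zeta)$ at which $\partial_2h=\dots=\partial_Kh=0$ and $\partial_1h\ne0$. Shifting the inputs to this point and subtracting a constant gives Model I with $s=2$. The term in $X_2^2$ blocks every active pair $(i,i+1)$. So the DoF is exactly $K/2$.

### B. Channel Model II

Consider channels of the form
$$h=f(X_1)+\tilde h(X_1,\dots,X_K)\prod_{j=2}^K(X_j-\zeta),\tag{6}$$
where $\zeta\in\overline{\mathbb Q}$, $f$ is non-constant, and $f,\tilde h$ have coefficients in $\mathbb Q(\zeta)$. Model II of [1] is the case in which $\zeta$ is an integer and $\tilde h$ does not involve $X_1$.

**Theorem 3.** *Let (1) be any channel with interference. If $h$ has the form (6), then $\mathrm{DoF}=K-1$. Otherwise,*
$$\mathrm{DoF}\le K-1-\frac1{8(K-1)}.$$

*Proof:* The minimal polynomial of $\zeta$ has a root $\bar\zeta$ modulo infinitely many primes $q$. For all large such $q$, identity (6) reduces modulo $q$ and $f$ remains non-constant.

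**Encoding:** User 1 always sends $\bar\zeta$. The other users send symbols from an invertible set for $f$.

**Decoding:** Each Receiver $i\ne1$ observes $f(X_i)$ and inverts it.

This achieves $K-1$, which is optimal by Theorem 1.

Now suppose that $h$ is not of the form (6). We claim that every state with $|A|=K-1$ has a blocked pair. If not, by symmetry assume that User 1 is the inactive user, with value $\zeta$. For every $i\ne1$, the polynomial $h_i^\sigma$ is then non-constant and involves only $X_i$.

As $i$ varies, $X_1$ occupies each of the positions $2,\dots,K$ of $h$. So $h|_{X_j=\zeta}=f_j(X_1)$ is non-constant for every $j\ge2$. Setting $X_2=\dots=X_K=\zeta$ shows that all $f_j$ equal one polynomial $f$. Each $X_j-\zeta$ then divides $h-f(X_1)$, which gives (6). This contradiction proves the claim.

Choose $k\not\equiv0\pmod K$ such that $h_i$ involves $X_{i+k}$, and apply (2) with
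$$w_{ij}=\frac38\mathbf 1\{j=i+k\}+\frac1{8(K-1)}.$$
The state with $|A|=K$ has value at most $5K/8\le K-9/8$. States with $|A|=K-1$ have value at most $K-1-\frac1{8(K-1)}$, by the claim. All other states have value at most $K-2$. ∎

Example 2: The channel $h=X_1+X_2X_3$ has exactly 2 DoF. It satisfies Condition (1) of [1, Thm. 1], which would give at most $3/2$.

### C. Channel Model III

Model III of [1] is $Y_i=X_i\sum_{j\ne i}X_j$. We treat the larger class
$$Y_i=F(X_i,P_{i,1},\dots,P_{i,D}),\qquad P_{i,k}=\sum_{j=1}^{K-1}c_j\,g(X_{i+j})^k.\tag{7}$$
Here $F\in\mathbb Z[x,p_1,\dots,p_D]$, $g\in\mathbb Z[x]$ is non-constant, and the $c_j$ are non-zero integers. By Newton's identities, up to a constant factor, (7) includes every polynomial that is symmetric in the interfering symbols and has total degree at most $D$ in them.

Call $F$ *degenerate* if, for some $\lambda\in\mathbb Q$ and some polynomial $F_0$,
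$$F=F_0\big(p_1+\lambda g(x),\dots,p_D+\lambda g(x)^D\big).$$
Write $F_x=\partial F/\partial x$ and $F_k=\partial F/\partial p_k$. Changing variables to $x$ and $p_k+\lambda g(x)^k$ shows that this is equivalent to
$$F_x=\lambda g'(x)\sum_{k=1}^Dk\,g(x)^{k-1}F_k.\tag{8}$$

**Theorem 4.** *Consider the channel (7).*

1) *Let $D=1$ and let $F$ involve $p_1$. Then $\mathrm{DoF}=K/2$ if $F$ is non-degenerate, and $\mathrm{DoF}<K/2$ if $F$ is degenerate.*
2) *If $F$ is non-degenerate and $K>D$, then $\mathrm{DoF}\ge(K-D)/(D+1)$.*
3) *If $F$ is degenerate and all $c_j=1$, then $\mathrm{DoF}\le CK/\log K$, where $C$ depends only on $D$ and $\lambda$.*

Thus, for fixed $F$ and $g$ and unit weights, the DoF grows linearly in $K$ if and only if $F$ is non-degenerate.

*Proof of achievability:* Let $F$ be non-degenerate. If $D\ge2$, set aside $D$ users as *helpers*. If $D=1$, there are no helpers. Let $A$ be the set of remaining users. We show that each of them achieves the rate $(\log q-O(1))/(D+1)$.

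**Encoding:**

For each slot $t=0,\dots,D$, fix $a_t,b_t\in\mathbb Z_q$ and a vector $z_t$ of symbols, which the helpers send. Denote all these parameters by $\theta$, and define
$$\mathcal C_\theta=\{(u,x_0,\dots,x_D):\ g(x_t)=a_tu+b_t\text{ for all }t\}.$$
User $j\in A$ draws $(u_j,x_{j,0},\dots,x_{j,D})$ uniformly from $\mathcal C_\theta$ and sends $x_{j,t}$ in slot $t$.

**Decoding:**

Fix $i\in A$ and one slot, and let $x$ be the symbol of User $i$. We apply Lemma 2 with $u=(u_j)_{j\in A}$ and $\xi=(a,x,z)$, where $b=g(x)-au_i$. Put $m_l=\sum_{j\in A\setminus\{i\}}c_{j-i}u_j^l$. Then
$$P_{i,k}=\sum_{l=0}^k\binom kl a^lb^{k-l}m_l+\sum_{j\notin A}c_{j-i}\,g(z_j)^k.\tag{9}$$
The interference is therefore aligned: over all slots it depends on only $D$ unknowns, $m_1,\dots,m_D$.

The receiver knows $\psi=(a,b,z,Y_i)$. Modulo $\mathrm da,\mathrm db,\mathrm dz$ we have $g'(x)\,\mathrm dx=a\,\mathrm du_i$. Hence
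$$g'(x)\,\mathrm dY_i\equiv v_0\,\mathrm du_i+\sum_{l=1}^Dv_l\,\mathrm dm_l,$$
where
$$v_0=aF_x,\qquad v_l=a^lg'(x)\sum_{k=l}^D\binom klb^{k-l}F_k,$$
and the derivatives are evaluated at $(x,P_{i,1},\dots,P_{i,D})$. This is condition (a).

To check (b), suppose that $v_0+\sum_l\nu_lv_l=0$ with $\nu_l\in E:=\mathbb Q(u)$.

- If $D=1$, then $P_{i,1}=m_0g(x)+a\sum_{j\ne i}c_{j-i}(u_j-u_i)$. So $x$ and $P_{i,1}$ are algebraically independent over $E$. Dividing the relation by $a$ gives $F_x+\nu_1g'F_1=0$ identically.
- If $D\ge2$, the Jacobian of (9) with respect to $z$ is, up to sign, $D!\prod_{j\notin A}c_{j-i}g'(z_j)$ times the Vandermonde determinant of the $g(z_j)$. It is non-zero, so $a,x,P_{i,1},\dots,P_{i,D}$ are algebraically independent over $E$. We may thus replace the $P_{i,k}$ by indeterminates $p_k$. The coefficient of $a^1$ in the relation then gives $F_x+\nu_1g'\sum_kkg^{k-1}F_k=0$.

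In both cases (8) holds with $\lambda=-\nu_1$. Comparing coefficients shows that $\lambda$ can be taken rational. This contradicts non-degeneracy, so (b) holds. Lemma 2 provides a polynomial $\Delta_i$ and a list size $L$ for Receiver $i$.

It remains to choose $\theta$. Draw it uniformly, and put $\kappa=(\deg g)^{D+1}$. Each value of $u$ occurs in at most $\kappa$ codewords, so $|\mathcal C_\theta|\le\kappa q$. Also $\mathbb E|\mathcal C_\theta|=q^{D+2}q^{-(D+1)}=q$. Therefore
$$P(|\mathcal C_\theta|\ge q/2)\ge1/(2\kappa).$$

Call a tuple in $\mathcal C_\theta^A$ *bad* if some $\Delta_i$ vanishes on it. Let $N$ be the number of coordinates of $\theta$. The polynomial $\Delta_i$ has $|A|+N$ variables, so it has $O(q^{|A|+N-1})$ zeros. Each zero determines $\theta$ and leaves at most $\kappa^{|A|}$ choices for the other users' symbols. The expected number of bad tuples is thus $O(q^{|A|-1})$.

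By Markov's inequality, some $\theta$ has $|\mathcal C_\theta|\ge q/2$ and $O(q^{|A|-1})$ bad tuples. Fix this $\theta$. The transmitted tuple is bad with probability $O(1/q)$, so
$$H(u_i)\ge\log\frac q{2\kappa},\qquad H(u_i|Y_i^{D+1})\le1+\log L+O\Big(\frac{\log q}q\Big).$$
Hence $I(X_i^{D+1};Y_i^{D+1})\ge\log q-O(1)$. This proves 2) and the achievability in 1).

*Proof of the converses:* Let $D=1$ and let $F$ involve $p_1$. In any state, $h_i^\sigma$ involves every active $X_j$ with $j\ne i$. Theorem 1 gives $\mathrm{DoF}\le K/2$.

Now let $F$ be degenerate. If $\lambda=0$, then $Y_i$ does not depend on $X_i$ and $\mathrm{DoF}=0$. So assume $\lambda=\alpha/\beta$ with non-zero integers $\alpha,\beta$. Given a code, let $U_j\in\mathbb Z_q^{Dn}$ list the values $g(X_j(t))^k$ for all $t$ and $k$. Then $Y_i^n$ is a function of
$$\sum_j\gamma_{ij}U_j,\qquad\gamma_{ii}=\alpha,\quad\gamma_{ij}=\beta c_{j-i}\ \ (j\ne i).$$
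For large $q$, every $\gamma_{ij}$ is invertible. Below, entropies are divided by $n\log q$ and rates by $\log q$, and terms that vanish as $n\to\infty$ are omitted.

For 1), reveal all users other than $1,2,3$, and put $S=\gamma_{12}U_2+\gamma_{13}U_3$. Fano's inequality gives $R_j\le H(U_j)$ and
$$R_1\le1-H(S),\qquad R_2\le H(\gamma_{22}U_2+\gamma_{23}U_3)-H(U_3).$$
Multiply $\gamma_{22}U_2+\gamma_{23}U_3$ by $\gamma_{12}\gamma_{13}$, and apply Lemma 3 to the two summands of $S$. We obtain
$$R_1+R_2+R_3\le1+\tau(2-2R_1-R_2-R_3).$$
Adding the $K$ cyclic shifts of this inequality gives
$$\mathrm{DoF}\le\frac{1+2\tau}{3+4\tau}K<\frac K2.$$

For 3), write $U_I=\sum_{j\in I}U_j$. Let $I,J$ be disjoint sets of users with $i\in I$. Revealing the interferers outside $J$ gives
$$\begin{aligned}R_i&\le H(\alpha U_i+\beta U_J)-H(U_J)\le H(\alpha U_I+\beta U_J)-H(U_J)\\&\le H(U_{I\cup J})-H(U_J)+\tau\big(2H(U_{I\cup J})-H(U_I)-H(U_J)\big).\end{aligned}$$
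Let $\eta(k)\in[0,D]$ be the average of $H(U_I)$ over sets of size $k$. Averaging over $|I|=|J|=k$ and $i\in I$ yields
$$\frac1K\sum_iR_i\le(1+2\tau)\big(\eta(2k)-\eta(k)\big).$$
Sum this over the powers of two $k$ with $2k\le K$. The right side telescopes, and $\mathrm{DoF}\le(1+2\tau)DK/\lfloor\log K\rfloor$. ∎

Example 3: The choice $F=xp_1$, $g(x)=x$, $c_j=1$ violates (8) for every $\lambda$. This recovers [1, Thm. 4] for all $K$. The channel $Y_i=f(X_i)+\sum_{j\ne i}g(X_j)$ has $K/2$ DoF if and only if $f$ is not of the form $\lambda g+\text{constant}$.

### D. Arbitrary Polynomials

Lemma 2 also applies without any of the structure above.

**Theorem 5.** *Let $r$ be the dimension of the $\mathbb Q$-span of $\partial_2h,\dots,\partial_Kh$. If $\partial_1h$ is not in this span, then $\mathrm{DoF}\ge K/(r+1)$.*

*Proof:* User $j$ draws $u_j$ uniformly from $\mathbb Z_q$ and sends $u_j+b_{j,t}$ in slot $t=0,\dots,r$.

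For Receiver $i$, take $\xi=b$ and $\psi=(b,h_i(u+b))$. Let $v_0=(\partial_ih_i)(u+b)$. Let $v_1,\dots,v_r$ be a basis of the span of the other partial derivatives of $h_i$, evaluated at $u+b$. Condition (a) of Lemma 2 holds with linear forms $m_l$. Condition (b) follows from the hypothesis, since translating $b$ by $u$ and extending scalars preserve linear independence.

If the shifts are drawn uniformly, then some $\Delta_i$ vanishes with probability $O(1/q)$. Fix shifts for which this probability, taken over $u$, is $O(1/q)$. Each receiver then has mutual information $\log q-O(1)$ over $r+1$ slots. ∎

Example 4: The channel (4) with $d=1$ satisfies the hypothesis with $r=s$, and has exactly $K/r$ DoF. So the denominator in Theorem 5 cannot be reduced below $r$ in general.

## VI. CONCLUSION

We have found the worst-case DoF of Model I when $s\mid K$ and $K\ge s^2$, and the exact DoF of Model II. We have also given a necessary and sufficient condition for $K/2$ when the interference enters through one sum with non-zero weights. In that class, the channels that lose to $K/2$ are exactly those that reduce to a linear channel in the variables $g(X_j)$.

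Two questions remain open. Theorem 2 does not determine the DoF of each individual channel of Model I. We also do not know whether the factor $1/(D+1)$ in Theorem 4 is the best possible for $D\ge2$.
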